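# A Short Regret Analysis for Active Roll-outs in MDPs with Irreversible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-chain Markov decision process (MDP), one wrong action can cost a constant fraction of all future reward. Maillard, Mann, Ortner and Mannor let the learner buy information through roll-outs, and state that their algorithm A-ROGUE has $\tilde O(\sqrt T)$ active regret with $O(\log T)$ roll-out transitions. We show that their theorem is false as printed, and we give a short proof of a corrected version. Two repairs are necessary. The algorithm must change, since A-ROGUE has linear regret on a three-state MDP. The bound must also change, since no learner satisfies it when the number $A$ of actions is large. Under the original assumptions and with the original inputs, a simpler algorithm achieves the original leading term, including its constant. Its logarithmic term is larger by a factor $O(A)$, and this factor is needed up to a logarithm.

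**Keywords:** Reinforcement learning, Regret analysis, Multi-chain MDP, Roll-outs.

## 1. Introduction

A learner that cannot be reset must avoid some actions without ever trying them, so it needs a second source of information. We study the source proposed by Maillard et al. (2019). The learner may watch a roll-out of a policy of its choice, and each simulated transition costs one unrewarded time step.

**Motivation.** The main result of Maillard et al. (2019), their Theorem 7, asserts that logarithmically many such transitions suffice for regret of order $\sqrt T$. Its proof combines return-time estimates, two statistical tests, a backward induction over episodes and a count of crossings between regions. We look for a proof that needs none of these.

The printed statement cannot be proved, as Section 6 shows. We therefore keep its class of MDPs, its inputs and its leading term, and we change the algorithm and the logarithmic term.

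**Previous work.** We know of no other proof or correction of that theorem. Kosoy (2019) and Plaut et al. (2026) handle irreversible dynamics with the help of a mentor. Zurek and Chen (2024) study multi-chain MDPs with a generative model.

Most of our tools are borrowed.

- Roll-outs are chosen by the known/unknown method of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Tarbouriech et al. (2021) treat sample collection more generally.
- Optimism with doubling episodes comes from Jaksch et al. (2010), and span truncation from Fruit et al. (2018).
- The idea of measuring the span of a value function only over successor states is due to Maillard et al. (2019).
- The closest result to our last phase is that of Zamir et al. (2026). For weakly communicating MDPs, they show with Bernstein bonuses that the truncation level affects only lower-order terms.

We obtain the latter effect from a Hellinger inequality and a quadratic potential. This is a variant of the variance arguments of Azar et al. (2017), who also split the optimistic value into the optimal value and a remainder. For divergence-based confidence sets see Filippi et al. (2010), and for Hellinger change-of-measure inequalities see Foster et al. (2021).

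**Why a short proof exists.** The assumptions split the state-action pairs into two groups. Those in the first group are worth as much as the initial state, up to a constant, and form a closed sub-MDP. Those in the second lose a constant fraction of the horizon. A coarse model tells the groups apart, so irreversibility can be dealt with once, before the first real action.

**Contribution and outline.** Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the corrected theorem and compares it with the printed one. Section 5 proves it, importing only three concentration inequalities for i.i.d. samples. Section 6 contains the two counterexamples.

## 2. Setup and Notations

**Setting.** The MDP has $S$ states, $A$ actions, transition kernel $p$, and rewards in $[0,1]$ with means $\mu(s,a)$. The learner starts in $s_1$ and has $T$ steps. It can execute an action, or request a roll-out from its current state by giving a possibly non-stationary policy and a stopping rule. It observes the states and rewards of the roll-out. Each roll-out transition uses one step, earns nothing and leaves the real state unchanged.

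For a distribution $q$ and a function $f$ we write $qf=\sum_x q(x)f(x)$. The *span* of $f$ on a set is its maximum minus its minimum on that set.

### 2.1 Regret Definition

Let $V_0=0$, and for $h\ge1$ let
$$Q_h(s,a)=\mu(s,a)+p(\cdot|s,a)V_{h-1},\qquad V_h(s)=\max_aQ_h(s,a),\qquad \Delta_h(s,a)=V_h(s)-Q_h(s,a).$$
The expected *active regret* $\mathbb E[\mathfrak R_T]$ is $V_T(s_1)$ minus the expected reward of the executed actions. We will often use that $0\le V_h-V_{h-1}\le1$.

### 2.2 Measures of Complexity

We use the following consequences of the hypotheses of Maillard et al. (2019, Theorem 7), and nothing else.

**(A1) Local diameter.** The states are partitioned into *regions*. Each state can be reached from any state of its region in at most $d^\star$ expected steps. Here $d^\star\ge1$; for $d^\star=0$ the original condition on the parameter $\varepsilon$ cannot be met.

**(A2) Sharp action-gaps.** For every $\gamma\le\min\{\gamma^\star,1\}$, every pair $(s,a)$ and every $1\le h<T$,
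$$\Delta_h(s,a)\le d^\star\qquad\text{or}\qquad\Delta_h(s,a)\ge\gamma h-1 .$$
The original threshold is $\gamma^\star(T-t)$. The slack of $1$ makes (A2) valid whether or not $T-t$ counts the current step.

**(A3) Mobility.** A region $R'\ne R$ is *directly reachable* from $R$ if some transition from $R$ to $R'$ has positive probability. In that case there is a *gateway*, that is, a pair $(u,a)$ with $u\in R$, $p(R'|u,a)\ge p_0$ and $p(R\cup R'|u,a)=1$. Every other region is directly reachable from the region of $s_1$.

**(A4) Transition probabilities.** Every positive transition probability is at least $p_{\min}$.

## 3. The SCOUT Algorithm

### 3.1 High-level Description of SCOUT

SCOUT (**S**ample, **C**ut, then **O**ptimism **U**nder **T**runcation) has three phases, each run once. It first uses roll-outs to observe every pair $n$ times. It then discards the pairs that look poor in the empirical MDP. Finally it acts optimistically on the remaining pairs and requests no more roll-outs.

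### 3.2 Details of SCOUT

**Parameters.** The inputs are those of A-ROGUE, namely $T$, $\delta\in(0,1)$, $D$, $\gamma$ and $\varepsilon$. Set
$$L=\log\frac{2^{S+1}SAT^2}{\delta},\qquad H=\frac{5D}{\varepsilon},\qquad n=\Big\lceil\frac{5000H^2L}{\gamma^2}\Big\rceil .$$

**Plausible parameters.** A pair is *known* once it has been observed $n$ times. Whenever its number $N$ of observations reaches one of $n,2n,4n,\dots$, we recompute its empirical mean reward $\hat\mu$, its empirical transition law $\hat p$ and its *width* $\eta=\sqrt{L/(2N)}$. All widths satisfy
$$\eta\le\eta_0:=\frac{\gamma}{100H}. \tag{1}$$
A mean reward $\tilde\mu$ and a distribution $\tilde p$ are *plausible* for the pair if
$$|\tilde\mu-\hat\mu|\le\eta,\qquad\|\tilde p-\hat p\|_1\le2\eta,\qquad\big\|\sqrt{\tilde p}-\sqrt{\hat p}\big\|_2\le2\eta .$$

**Phase I (sample).** While some pair is unknown, do the following. Using the empirical transitions of the known pairs, compute a policy that maximizes the probability of playing an unknown pair within $\lfloor H\rfloor$ steps from $s_1$. Request a roll-out of this policy, stopped after the first unknown pair or after $\lfloor H\rfloor$ steps.

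**Phase II (cut).** Let $m=T-1$, and let $\hat V_h,\hat Q_h$ be the optimal values of the empirical MDP. Keep the pairs in
$$\hat Z=\{(s,a):\hat V_m(s_1)-\hat Q_m(s,a)\le\gamma m/2\},$$
and let $\hat G$ be the set of states that occur in $\hat Z$.

**Phase III (optimism under truncation).** An *episode* starts at the beginning of this phase and after each recomputation of an estimate. In each episode, define functions on $\hat G$ by $U_0=0$ and
$$\bar U_h(s)=\max_{a,\tilde\mu,\tilde p}\big(\tilde\mu+\tilde pU_{h-1}\big),\qquad U_h(s)=\min\Big\{\bar U_h(s),\ \min_{\hat G}\bar U_h+H\Big\}. \tag{2}$$
The maximum is over the actions with $(s,a)\in\hat Z$ and over their plausible $(\tilde\mu,\tilde p)$ with $\tilde p(\hat G)=1$. With $h$ steps left, execute an action that attains $\bar U_h$ at the current state. If this rule is ever undefined, act arbitrarily from then on.

## 4. Performance Guarantees

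**Theorem 1 (Bound on active regret).** *Assume (A1)–(A4). Run SCOUT with $D\ge d^\star$, $0<\gamma\le\min\{\gamma^\star,1\}$ and $0<\varepsilon\le p_0/(1+p_0)$. Then, for every $T$,*
$$\mathbb E[\mathfrak R_T]\le6(\sqrt2+1)\Big(2+\frac1{p_0}+\frac1{p_{\min}}\Big)d^\star\sqrt{\frac{SATL}{2}}+3SAHn+2\delta. \tag{3}$$
*The expected number of roll-out transitions is at most $2SAHn+\delta$. Here*
$$3SAHn\le2\cdot10^6\,\frac{SAD^3}{\gamma^2\varepsilon^3}\,L .$$

For comparison, the bound printed for A-ROGUE is
$$\begin{aligned}&\Big(5+\frac1{p_0}\Big)\sqrt{\frac{8d^\star}{\gamma^\star}\Big(T+\frac{2d^\star}{\gamma^\star}\Big)}+\Big(4+\frac1{p_0}\Big)d^\star SA\log_2\frac{8T}{SA}\\&+6(\sqrt2+1)\Big(2+\frac1{p_0}+\frac1{p_{\min}}\Big)d^\star\sqrt{SAT\log\frac{2^{S/2+1}SAT^2}{\delta}}\\&+\frac{16SD^3(1+\varepsilon)^4}{\gamma^2\varepsilon^3(1-\varepsilon)}L+\frac{1+\varepsilon}{\gamma\varepsilon}D+2\delta .\end{aligned} \tag{4}$$
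It is claimed for $D\ge d^\star$, $\gamma\le\gamma^\star$ and $\varepsilon<\min\big\{\frac{p_0d^\star}{p_0d^\star+p_0+d^\star},\frac{p_0}{1+p_0}\big\}$.

The first term of (3) is at most the third term of (4). In particular, it depends on the true $d^\star$ and $p_0$, however loose the inputs $D$ and $\varepsilon$ are. The first, second and fifth terms of (4) disappear. The fourth, which counts roll-out transitions, is multiplied by $A$ and by a large absolute constant that we have not optimized. Proposition 9 shows that the factor $A$ is necessary up to a logarithm.

**Remark.** An input $\gamma>1$ should be replaced by $1$, both in the algorithm and in the bound. Since $\Delta_h\le h$, such a value only describes the degenerate case in which no action has a large gap at long horizons.

**Overview of the proof.** Phase I is short because each roll-out finds an unknown pair with probability at least $1/2$ (Lemma 3). There is a closed set of pairs on which optimal values have small span (Lemma 4), and Phase II finds it exactly (Lemma 5). In Phase III, each action-gap is at most a multiple of the current width plus a telescoping term (Lemma 7). Summing the gaps gives (3).

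## 5. Regret Analysis (Proof of Theorem 1)

By (A4), a gateway succeeds with probability at least $p_{\min}$. We may therefore assume $p_0\ge p_{\min}$, since raising $p_0$ to $p_{\min}$ preserves the hypotheses and lowers (3). Write
$$d=d^\star,\qquad B=5d(1+1/p_0),\qquad h_0=\lceil H/\gamma\rceil,\qquad I=\{h_0,\dots,m\}.$$
The conditions on $D$ and $\varepsilon$ give $10d\le B\le H$.

### 5.1 Confidence sets and total number of roll-outs

Call an estimate *accurate* if the true parameters of its pair are plausible.

**Lemma 2.** *With probability at least $1-\delta/T$, all estimates are accurate.*

**Proof.** We may draw an i.i.d. sequence of outcomes for each pair in advance. For the first $N$ outcomes of one pair we have
$$\mathbb P(|\hat\mu-\mu|\ge x)\le2e^{-2Nx^2},\qquad\mathbb P(\|\hat p-p\|_1\ge x)\le(2^S-2)e^{-Nx^2/2},\qquad\mathbb E\,e^{N\,\mathrm{KL}(\hat p\|p)/2}\le2^{S-1}.$$
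These are Hoeffding's inequality, the inequality of Weissman et al. (2003), and Theorem I.3 of Agrawal (2020). Apply Markov's inequality to the third, and recall that $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$. Since $2N\eta^2=L$, the estimate is inaccurate with probability at most $2^{S+1}e^{-L}=\delta/(SAT^2)$. Sum over all pairs and all $N\le T$. ∎

**Lemma 3.** *The expected number of roll-out transitions is at most $2SAHn+\delta$.*

**Proof.** To play a given pair $(x,a)$ starting from $s_1$, walk to a gateway into the region of $x$ and try it. A failure leaves us in the initial region, so we can repeat until we succeed. Then walk to $x$ and play $a$. (Skip the gateway if $x$ lies in the initial region.) The expected number of steps is at most $(d+1)/p_0+d+1\le2H/5$. By Markov's inequality, the pair is played within $\lfloor H\rfloor$ steps with probability at least $3/5$.

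Consider a roll-out that starts while all estimates are accurate. Until an unknown pair is played, the true and empirical transitions differ by at most $\eta_0$ in total variation. Hence, for any policy, the probabilities of playing an unknown pair within $\lfloor H\rfloor$ steps in the two models differ by at most $H\eta_0\le1/100$. The chosen policy thus succeeds with conditional probability at least $3/5-2/100>1/2$. (If the horizon interrupts a roll-out, complete it virtually.)

There are at most $SAn$ successes in total. So the expected number of roll-outs of this kind is at most $2SAn$, and each has length at most $H$. By Lemma 2, the other roll-outs contribute at most $T\cdot\delta/T$ transitions in expectation. ∎

It remains to prove (3). If $T\le3SAHn$ or $T\le p_{\min}^{-2}$, its right-hand side is at least $T$ and there is nothing to prove. Otherwise $\sqrt T\ge200H/\gamma$, $\sqrt T\ge1/p_{\min}$ and $m\ge T/2$. From now on we may therefore assume
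$$\gamma^2m\ge100H\qquad\text{and}\qquad p_{\min}\gamma m\ge100H. \tag{5}$$
In particular, $h_0\le\gamma m/50$ and $B\le\gamma m/100$.

### 5.2 Dealing with irreversible actions

The gap $\Delta_h(s,a)$ changes by at most $1$ when $h$ increases by $1$. For $h\in I$ we have $\gamma h-1>d+1$, so the gap cannot jump between the two alternatives of (A2). Every pair is therefore of one of two types:

- *cheap*: $\Delta_h(s,a)\le d$ for all $h\in I$;
- *costly*: $\Delta_h(s,a)\ge\gamma h-1$ for all $h\in I$.

An action that is optimal for some $h\in I$ is cheap.

**Lemma 4 (Structure).** *There is a set of states $G\ni s_1$ with the following properties, where $Z$ denotes the set of cheap pairs $(s,a)$ with $s\in G$.*

1. *For $h\in I$, the span of $V_h$ is at most $B-3$ on $G$, and also on the set of successors of any cheap pair.*
2. *Every successor of a pair in $Z$ lies in $G$.*
3. *The difference $V_m(s_1)-Q_m(s,a)$ is at most $B$ for $(s,a)\in Z$, and at least $\gamma m-B$ for $(s,a)\notin Z$.*

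**Proof.** Let $\ell_h(s,x)=V_h(s)-V_h(x)$. Walking from $s$ to $x$ in a random time $\tau$ and then acting optimally shows that $V_h(s)\ge V_h(x)-\mathbb E\tau$. Thus $|\ell_h|\le d$ within a region. Moreover,
$$\Big|\Delta_h(s,a)-\sum_yp(y|s,a)\,\ell_h(s,y)\Big|=\big|p(\cdot|s,a)(V_h-V_{h-1})-\mu(s,a)\big|\le1. \tag{6}$$

Put $b_-=(1+2/p_0)d$ and $b_+=(1+3/p_0)d$, so that $b_-+b_+\le B-3$. Suppose that the region of $x$ equals that of $s$ or is directly reachable from it. We claim that $(s,x)$ is of one of two types:

- *level*: $-b_-\le\ell_h(s,x)\le b_+$ for all $h\in I$;
- *steep*: $\ell_h(s,x)\ge\gamma h-4d>0$ for all $h\in I$.

Within a region the first case holds. Otherwise, let $(u,a)$ be a gateway and let $q\ge p_0$ be its success probability. A successor $y$ in the region of $s$ has $|\ell_h(u,y)|\le d$. A successor $y$ in the region of $x$ has $|\ell_h(u,y)-\ell_h(s,x)|\le2d$. So (6) gives
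$$|\Delta_h(u,a)-q\,\ell_h(s,x)|\le1+(1-q)d+2qd\le(2+q)d .$$
If the gateway is cheap, then $0\le\Delta_h(u,a)\le d$, and dividing by $q$ shows that $(s,x)$ is level. If it is costly, then $q\,\ell_h(s,x)\ge\gamma h-4d>0$, and $(s,x)$ is steep. This proves the claim.

The claim applies whenever $x$ is a successor of a pair $(s,a)$. If one successor is steep, then (6), (A4) and (5) give
$$\Delta_m(s,a)\ge p_{\min}(\gamma m-4d)-b_--1>d .$$
Hence $(s,x)$ is level for every successor $x$ of a cheap pair $(s,a)$.

By (A3), the claim also applies to $(s_1,x)$ for every state $x$. Define $G=\{x:(s_1,x)\text{ is level}\}$. Property 1 is now immediate.

A successor $x$ of a pair $(s,a)\in Z$ has $\ell_m(s_1,x)=\ell_m(s_1,s)+\ell_m(s,x)\le2b_+<\gamma m-4d$. So $x\in G$, which is property 2.

Finally, $V_m(s_1)-Q_m(s,a)=\ell_m(s_1,s)+\Delta_m(s,a)$. On $Z$ this is at most $b_++d$. If $s\notin G$, it is at least $\gamma m-4d$. If $s\in G$ and the pair is costly, it is at least $\gamma m-1-b_-$. This gives property 3. ∎

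**Lemma 5.** *If the estimates used in Phase II are accurate, then $\hat Z=Z$ and $\hat G=G$.*

**Proof.** Let $E_h=\|\hat V_h-V_h\|_\infty$, so that $E_{h_0}\le h_0$. An empirical law charges only true successors. Hence, for $h_0<h\le m$,
$$|\hat Q_h(s,a)-Q_h(s,a)|\le E_{h-1}+\eta_0(1+\sigma), \tag{7}$$
where $\sigma\le h-1$ is the span of $V_{h-1}$ on the successors of $(s,a)$.

For a cheap pair, the last term of (7) is at most $\eta_0B$ by Lemma 4. For a costly pair, it is at most $\eta_0h\le\gamma h-1\le\Delta_h(s,a)$. In both cases $\hat Q_h(s,a)\le V_h(s)+E_{h-1}+\eta_0B$. An optimal action is cheap, so also $\hat V_h(s)\ge V_h(s)-E_{h-1}-\eta_0B$. Therefore $E_h\le E_{h-1}+\eta_0B$.

Using (7) once more, together with (1) and (5), we get
$$E_m\le\|\hat Q_m-Q_m\|_\infty\le h_0+m\eta_0B+m\eta_0\le\gamma m/10 .$$
The quantity tested in Phase II is thus within $\gamma m/5$ of its true value, and property 3 gives $\hat Z=Z$. Every state has a cheap action, so $\hat G=G$. ∎

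### 5.3 One step of optimism

An $L_1$ estimate alone would put $H$ in the leading term of the regret. The next inequality lets $H$ multiply only the square of the width.

**Lemma 6.** *Let $p,q$ be distributions with $\|\sqrt q-\sqrt p\|_2\le\alpha$, and let $0\le f\le F$. Then $qf\le\sqrt{p(f^2)}+2\alpha^2F$.*

**Proof.** Let $z=\sqrt{p(f^2)}$ and $u=\sqrt q-\sqrt p$. Then $q-p=2u\sqrt p+u^2$ and $p\big((f-z)^2\big)=2z(z-pf)$. By Cauchy–Schwarz and $2xy\le x^2+y^2$,
$$qf-pf=(q-p)(f-z)\le2\alpha\sqrt{2z(z-pf)}+\alpha^2(F-z)\le(z-pf)+\alpha^2(F+z).$$
Since $z\le F$, the lemma follows. ∎

**Lemma 7.** *Consider an episode in which $\hat Z=Z$, $\hat G=G$ and the estimates are accurate. There are functions $f_h:G\to[10H,12H]$, $h\in I$, determined at the start of the episode, with the following property. Suppose that SCOUT plays $a$ in $s\in G$ with $h$ steps left, where $h_0<h\le m$. Let $p=p(\cdot|s,a)$ and let $\eta$ be the width of $(s,a)$. Then*
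$$\Delta_h(s,a)\le\frac{12}5B\eta+\frac{p(f_{h-1}^2)-f_h(s)^2}{20H}. \tag{8}$$

**Proof.** Let $c_h=\min_G(U_h-V_h)$ and $f_h=U_h-V_h-c_h+10H$. Both $U_h$ and $V_h$ have span at most $H$ on $G$, so $f_h$ takes values in $[10H,12H]$.

We first check that $c_h\ge c_{h-1}$. By Lemma 4, at each state of $G$ an optimal action with its true parameters is a candidate in (2). Hence $\bar U_h\ge V_h+c_{h-1}$ on $G$. As $V_h$ has span at most $H$ on $G$, also $\min_G\bar U_h+H\ge V_h+c_{h-1}$ on $G$. So $U_h\ge V_h+c_{h-1}$.

Now let $(a,\tilde\mu,\tilde p)$ attain $\bar U_h(s)$. From $U_h(s)\le\tilde\mu+\tilde pU_{h-1}$ and $c_h\ge c_{h-1}$ we obtain
$$\Delta_h(s,a)+f_h(s)\le\big(\tilde\mu-\mu(s,a)\big)+(\tilde p-p)V_{h-1}+\tilde pf_{h-1}.$$
The first term on the right is at most $2\eta$. Both laws are supported on $G$ and $\|\tilde p-p\|_1\le4\eta$, so the second is at most $2\eta(B-3)$. For the third, put $z=\sqrt{p(f_{h-1}^2)}$. Lemma 6 with $\alpha=4\eta$ and $F=12H$, followed by (1), bounds it by $z+384H\eta^2\le z+4\eta$. Therefore
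$$\Delta_h(s,a)-2B\eta\le z-f_h(s)\le\frac{z^2-f_h(s)^2}{2f_h(s)} .$$
Multiply by $2f_h(s)\in[20H,24H]$. Since $\Delta_h\ge0$, this yields $20H\Delta_h(s,a)\le48HB\eta+z^2-f_h(s)^2$, which is (8). ∎

### 5.4 Upper bound on the regret

At step $t$, let $h_t=T-t+1$, let $s_t$ be the real state and let $r_t$ be the reward earned. Let $\zeta$ be the first step $t$ such that $h_t=h_0$ or an inaccurate estimate was formed before step $t$. The event $\{t<\zeta\}$ is determined before step $t$. Rewards are non-negative, so telescoping gives
$$\mathbb E[\mathfrak R_T]\le\mathbb E\sum_{t<\zeta}\big(V_{h_t}(s_t)-r_t-V_{h_t-1}(s_{t+1})\big)+\mathbb E\,V_{h_\zeta}(s_\zeta).$$
The last term is at most $h_0+\delta$ by Lemma 2. A roll-out step contributes at most $1$ to the sum. An executed action $a_t$ contributes $\Delta_{h_t}(s_t,a_t)$ in conditional expectation. Let $\mathcal D$ be the set of steps $t<\zeta$ at which an action is executed. By Lemma 3,
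$$\mathbb E[\mathfrak R_T]\le\mathbb E\sum_{t\in\mathcal D}\Delta_{h_t}(s_t,a_t)+2SAHn+h_0+2\delta. \tag{9}$$
For $t\in\mathcal D$ we have $h_0<h_t\le m$. By Lemmas 4 and 5, we also have $\hat Z=Z$, $\hat G=G$ and $s_t,s_{t+1}\in G$. So (8) applies at every step of $\mathcal D$, and we sum its two terms separately.

**The potential.** Inside the expectation we may replace $p(f^2_{h_t-1})$ by $f_{h_t-1}(s_{t+1})^2$. The sum over one episode then telescopes to at most $(144-100)H^2/(20H)\le3H$. There are at most $1+SA\log_2(T/n)\le SAL$ episodes, so the total is at most $3HSAL$.

**The widths.** Suppose that a pair is executed $v$ times. At its execution number $j+1$ it has at least $n+j$ observations. Its width is then at most $\sqrt{L/(2N_j)}$, where $N_j$ is the largest of $n,2n,4n,\dots$ not exceeding $n+j$. For $0\le k\le N$ we have
$$k/\sqrt N\le(\sqrt2+1)\big(\sqrt{N+k}-\sqrt N\big).$$
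Applying this to each block of equal $N_j$ gives
$$\sum_{j=0}^{v-1}N_j^{-1/2}\le(\sqrt2+1)\big(\sqrt{n+v}-\sqrt n\big)\le(\sqrt2+1)\sqrt v .$$
By Cauchy–Schwarz over the $SA$ pairs, the widths sum to at most $(\sqrt2+1)\sqrt{SATL/2}$.

Substituting in (9), we obtain
$$\mathbb E[\mathfrak R_T]\le\frac{12}5B(\sqrt2+1)\sqrt{\frac{SATL}2}+2SAHn+\big(3HSAL+h_0\big)+2\delta .$$
By the choice of $n$, we have $3HSAL+h_0\le SAHn$. Since $p_0\ge p_{\min}$, we also have $\frac{12}5B=12d(1+1/p_0)\le6d(2+1/p_0+1/p_{\min})$. This proves Theorem 1. ∎

## 6. Counterexamples to the Printed Statement

This section is not used in the proof of Theorem 1. It shows that both changes to the statement are needed.

Both examples have three states $s_1,x,y$ and deterministic transitions. The states $x$ and $y$ are absorbing. In $s_1$, one action stays, one leads to $x$, and all others lead to $y$. The regions are singletons, the mobility assumption holds, and $d^\star=p_0=p_{\min}=1$. The inputs $D=1$ and $\varepsilon=1/4$ are admissible for (4).

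**The algorithm must change.** A-ROGUE executes an action at step $t$ only if it passes one of two tests.

- The *recovery test* considers the expected time to return to a previously occupied reference state, truncated at $\frac2\gamma(1+\frac1\varepsilon)D$. This time must be below $2D$ in the least favorable plausible MDP.
- The *optimality test* requires the gap of the action to be below $\gamma(T-t)$ in every plausible MDP.

For A-ROGUE, the plausible transition laws of a pair observed $N$ times form the $L_1$ ball of radius $\sqrt{L/(2N)}$ around the empirical law.

**Proposition 8.** *There is a three-state, three-action MDP with $\gamma^\star\ge1/2$ on which A-ROGUE, run with $D=1$ and $\gamma=\varepsilon=1/4$, has regret at least $T/2-4\sqrt T-2$.*

**Proof.** Let every action pay exactly $1/2$ in $s_1$, $1$ in $x$ and $0$ in $y$. The action leading to $y$ has gap $h-1$, and all other gaps are at most $1/2$. Hence $\gamma^\star\ge1/2$. All observations are deterministic, so the true MDP is always plausible.

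Suppose that the learner has not yet left $s_1$ and that $T-t\ge8\sqrt T+2$. Both actions that leave $s_1$ fail the recovery test, because no return is possible. The action leading to $y$ fails the optimality test in the true MDP.

Now modify the MDP so that every action in $x$ moves to $y$ with probability $1/(2\sqrt T)$. All radii are at least $1/\sqrt T$, so the modified MDP is plausible. In it, moving to $x$ is worth at most $1/2+2\sqrt T$, while staying in $s_1$ is worth at least $(T-t)/2$. The gap is at least $(T-t)/4$, so the action leading to $x$ also fails the optimality test.

The learner therefore earns at most $1/2$ in all but the last $8\sqrt T+3$ steps, whereas $V_T(s_1)=T-1/2$. ∎

One could instead read the return time as zero whenever the current state is the reference state. A-ROGUE then executes its first action without any data, and for some labelling of the actions this one leads to $y$. The regret is again linear.

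The step that fails in Maillard et al. (2019) is their inequality (10). It bounds the range of the values over true successors, although a plausible MDP can move to other states.

**The bound must change.** The next proof is the usual change of measure for bandits (Auer et al., 2002).

**Proposition 9.** *Let $A\ge3$ and $T=A^4$. For every learner there is an MDP of the above form, with $A$ actions and $\gamma^\star\ge1/(16A)$, on which $\mathbb E[\mathfrak R_T]\ge A^3/40$.*

**Proof.** Let $\theta=1/(8A)$. In the reference MDP $M_0$, rewards are $0$ in $s_1$ and Bernoulli$(1/2)$ in $x$ and $y$. For $z\in\{x,y\}$, let $\mathcal E_z$ be the event that the learner really enters $z$ during the first $A^3$ steps. These two events are disjoint, so we can fix $z$ with $\mathbb P_{M_0}(\mathcal E_z)\le1/2$.

Under $M_0$, some pair $(z,a)$ is observed at most $A^2$ times in expectation during those steps, roll-outs included. Let $M$ be obtained by raising its mean reward to $1/2+\theta$. In $M$, entering the wrong absorbing state has gap $\theta(h-1)$, which exceeds $\theta h/2$ whenever it exceeds $1$. All other gaps are at most $1$. Hence $\gamma^\star\ge\theta/2$.

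By the chain rule, the relative entropy of the first $A^3$ steps under $M_0$ with respect to $M$ is at most
$$-\tfrac12A^2\log(1-4\theta^2)\le4A^2\theta^2=\tfrac1{16}.$$
Pinsker's inequality gives $\mathbb P_M(\mathcal E_z)\le3/4$.

On every trajectory in $M$, the mean rewards of the executed actions sum to at most $V_T(s_1)=(1/2+\theta)(T-1)$. Outside $\mathcal E_z$, the learner has either entered the wrong state or earned nothing for $A^3$ steps. Its shortfall is then at least $\min\{\theta(T-1),(A^3-1)/2\}\ge A^3/10$. This happens with probability at least $1/4$. ∎

On these instances take $D=1$, $\gamma=1/(16A)$, $\varepsilon=1/4$ and $\delta=1/2$. Then (4) is $O(A^{5/2}\sqrt{\log A})$, so every learner violates it for large $A$. Its roll-out term is $O(A^2\log A)$. If the other terms are kept, this term must grow by a factor of order at least $A/\log A$. The factor is lost in Section 5.5 of Maillard et al. (2019), where the required roll-outs are summed over states instead of state-action pairs.

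## 7. Conclusion

The central claim of Maillard et al. (2019) holds: under their assumptions, $O(\log T)$ roll-out transitions suffice for $\tilde O(\sqrt T)$ active regret. It requires a different algorithm and a roll-out term that scales with the number of actions. The proof is short because mobility turns sharp action-gaps into sharp differences between the values of states. One coarse estimate of the model then removes every harmful action.

**Perspective.** SCOUT samples every pair before it acts, including pairs that an optimal policy would never approach. It would be interesting to request roll-outs only on demand, as A-ROGUE was designed to do, without lengthening the analysis. We also do not know the best dependence of the roll-out term on $S$ and $D/\varepsilon$.
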